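# Counting distinct elements in distributed streams with quantum messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polylogarithmic factors, how many qubits $k$ sites must exchange with a coordinator to count the distinct elements in their streams to within a factor of $1\pm\epsilon$. For a single count the answer is $\sqrt k/\epsilon+k/\sqrt\epsilon$. For maintaining the count at all times, on streams fixed in advance, it is $k/\epsilon$. With classical messages both tasks cost $k/\epsilon^2$. We assume that $\epsilon$ is below an absolute constant and that the domain has at least $1/\epsilon$ elements. Local memory and computation are free, and every message has a classical address.

## 1 Introduction

Suppose that each of $k\ge2$ sites observes a stream of elements from $[m]=\{1,\dots,m\}$, and let $F_0$ be the number of distinct elements in all the streams together. A coordinator, who has a private channel to each site, wants a number $\tilde F_0$ with $|\tilde F_0-F_0|\le\epsilon F_0$. In this paper we study how much communication this takes when the channels carry qubits.

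A protocol is a sequence of *exchanges*. In an exchange the coordinator selects a site, possibly according to a measurement, and sends it a qubit. The site operates on this qubit and its own memory, and returns a qubit. The choice of site is classical, so no message goes to a superposition of recipients. A message of $b$ qubits takes $O(b)$ exchanges. The *cost* of a protocol is its worst-case number of exchanges. Local memory and computation are not charged; in particular, a site may store its stream.

In the *one-shot* problem the protocol starts after the streams end, and must succeed with probability $2/3$ on every input. In the *monitoring* problem the elements arrive one at a time, in a sequence fixed in advance. A site that receives an element may wake the coordinator, which counts as an exchange. Any number of exchanges may then follow before the next arrival. With probability $2/3$, the coordinator's estimate must be correct at all times.

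These problems arise when a table is spread over many servers, or when several routers see overlapping traffic [GT01, CMY11]. Bar-Yossef, Jayram, Kumar, Sivakumar, and Trevisan [BJK+02] gave small sketches for $F_0$, and asked whether their quadratic dependence on $1/\epsilon$ could be made linear. Classically it cannot [IW03, CR12]. Woodruff and Zhang [WZ14] showed further that $k$ sites need $\Omega(k\min\{m,1/\epsilon^2\})$ bits. Thus it is essentially optimal for every site to send a sketch, and monitoring costs only logarithmic factors more [CMY11].

Montanaro [Mon16] applied amplitude estimation to the second algorithm of [BJK+02]. His algorithm makes $O(1/\epsilon)$ passes with polylogarithmically many qubits, which gives a one-shot protocol of cost about $k/\epsilon$. He also proved a two-party lower bound of $\Omega(1/\epsilon)$. For protocols whose communication pattern is fixed in advance, two-party lower bounds get multiplied by $k$, as shown by Le Gall and Suruga [LS22]. Dufoulon, Magniez, and Pandurangan [DMP26] save messages for other problems in a stronger model, where recipients may be chosen in superposition.

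This suggests that, with classical addresses, each site must pay the two-party price of $1/\epsilon$. We show that this is false for the one-shot problem. We also show that the same price buys an estimate at every moment of the stream.

**Results.** We give three protocols, followed by lower bounds. The first protocol is a general simulation. It estimates the acceptance probability of a quantum procedure that addresses sites in superposition, but itself uses only classical addresses. The other two protocols apply it.

Outside Section 2 we assume $1/m\le\epsilon\le\epsilon_0$ for a small absolute constant $\epsilon_0$. A tilde hides factors polylogarithmic in $k$, $m$, and $1/\epsilon$. The classical entries below assume $m\ge1/\epsilon^2$.

| Problem | Classical | Quantum | Where |
|---|---|---|---|
| One-shot | $\tilde\Theta(k/\epsilon^2)$ | $\tilde\Theta(\sqrt k/\epsilon+k/\sqrt\epsilon)$ | Thms. 2, 5 |
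| Monitoring | $\tilde\Theta(k/\epsilon^2)$ | $\tilde\Theta(k/\epsilon)$ | Thms. 4, 7 |

For example, when $\epsilon=1/k$ the one-shot cost is about $k^{3/2}$, against $k^2$ from [Mon16] and $k^3$ classically. Monitoring is then polynomially harder than counting once, which does not happen classically. Our protocols use no prior entanglement, while our lower bounds allow any amount.

The method also counts, to within $\pm\epsilon m$, the elements whose set of owners satisfies a predicate $f:\{0,1\}^k\to\{0,1\}$. The cost is $\tilde O(Q(f)(1/\epsilon+k))$, where $Q(f)$ is the bounded-error quantum query complexity of $f$ (Theorem 3). For large $k$ and $\epsilon\le1/k$, this is tight up to polylogarithmic factors for every nonconstant symmetric predicate and every read-once formula on the $k$ variables (Theorem 6). We do not know whether it is tight for all predicates with large $Q(f)$.

## 2 The first protocol

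A query addressed to a superposition of sites seems to require contacting all of them. Now suppose that many independent copies of the querying procedure run side by side. The *number* of copies that address a given site is then concentrated. The coordinator can send that site a bundle of fixed size, and keep to itself which copies are in the bundle.

The right sizes depend on the input and change from round to round. We remove the dependence on the round by random delays, an idea from packet routing [LMR94]. We learn the dependence on the input by repeatedly doubling the number of copies.

Suppose that the data of site $i$ determine a function $g_i:\{0,1\}^\ell\to\{0,1\}^\ell$. A *probe circuit* acts on a workspace and $k$ *ports*. Each port consists of a flag qubit and two $\ell$-qubit registers. A *round* applies
$$|1,u,v\rangle\mapsto|1,u,v\oplus g_i(u)\rangle,\qquad |0,u,v\rangle\mapsto|0,u,v\rangle$$
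to port $i$, for all $i$ at once. The circuit alternates rounds with unitaries known to the coordinator. Its *depth* is the number of rounds. Its *load*, from a given start state, is the sum over rounds of the expected number of raised flags (compare the Las Vegas complexity of [BY23]).

A probe circuit is inverted by running it backwards. It can be controlled on a qubit without extra rounds, by keeping all flags down during each round when the control is off.

A *test* consists of a probe circuit $U$ and a projector $\Pi$ known to the coordinator. Its acceptance probability is $\mu=\|\Pi U|0\rangle\|^2$, and its depth is that of $U$. Its load is the load, from $|0\rangle$, of the forward-and-backward circuit
$$T=U^{-1}(I-2\Pi)U.$$

**Theorem 1.** *Consider a test of depth $D\ge1$ and load $q$, and let $0<\epsilon,\delta\le1/2$. There is a protocol that, with probability at least $1-\delta$, estimates $\mu$ to within $\pm\epsilon$ and makes*
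$$O\big(\ell\,(q/\epsilon+Dk)\log^3(Dk/(\epsilon\delta))\big)$$
*exchanges. The protocol does not need to know $q$.*

*Proof.* We first turn $\mu$ into a phase, so that independent copies add up their phases. Such conversions are due to Gilyén, Arunachalam, and Wiebe [GAW19], and Oshio, Wada, and Yamamoto [OWY25] used one to parallelize amplitude estimation. We include a proof because we must control the load.

**Lemma 1.** *Define $\phi\in[\pi/3,2\pi/3]$ by $\cos\phi=1/2-\mu$. For $0<\eta\le1/2$ there is a probe circuit $\Phi$ of depth $O(D\log(1/\eta))$, with load $O(q\log(1/\eta))$ from $|0\rangle$, such that $\|\Phi|0\rangle-e^{i\phi}|0\rangle\|\le\eta$.*

*Proof.* Add two coin qubits to the test, so that it accepts outright with probability $1/4$, rejects outright with probability $1/4$, and otherwise follows $\Pi$. This at most doubles the load. For the new test, $\langle0|T|0\rangle=1/2-\mu=\cos\phi$.

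Let $K$ be the plane spanned by $|0\rangle$ and $T|0\rangle$. Both $T$ and $2|0\rangle\langle0|-I$ preserve $K$. Their product $G=(2|0\rangle\langle0|-I)T$ has eigenvalues $e^{\pm i\phi}$ on $K$.

The run of $T$ from $T|0\rangle$ retraces its run from $|0\rangle$, so both have load at most $2q$. Since $|\cos\phi|\le1/2$, a unit vector $\alpha|0\rangle+\beta T|0\rangle$ has $|\alpha|^2+|\beta|^2\le2$. Load is a positive semidefinite quadratic form in the start state. Hence $T$, $G$, and $G^{-1}$ have load at most $8q$ from any state in $K$, even one entangled with other registers.

The circuit $\Phi$ has three steps, with $L$ odd.

1. Prepare $L$ qubits in the state $(|0\rangle+|1\rangle)/\sqrt2$, and let each control one application of $G$.
2. Read these qubits coherently in the basis $(|0\rangle\pm i|1\rangle)/\sqrt2$. Apply $G$ or $G^{-1}$ according to the majority sign.
3. Undo step 1.

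On the eigenvector with eigenvalue $e^{\pm i\phi}$, each qubit independently shows the correct sign with probability $(1+\sin\phi)/2>0.9$. So step 2 multiplies *either* eigenvector by $e^{i\phi}$, up to an error of norm $2^{-\Omega(L)}$. Take $L=O(\log(1/\eta))$. There are $2L+2$ controlled applications of $G^{\pm1}$, each to a state in $K$, which gives the depth and the load. ∎

Let $W$ be the least power of two with $W\ge2\pi/\epsilon$, and take $\eta=1/(100W)$. Write $D'$ and $q'$ for the depth and load of $\Phi$. Let $p_i$ be the probability that flag $i$ is raised in a uniformly random round of $\Phi$, so that $q'=D'\sum_ip_i$. Let $\Lambda$ be a positive integer, chosen below. We call integers $c_1,\dots,c_k$ *valid for $s$* if
$$6sp_i+\Lambda\le c_i\le72sp_i+121\Lambda\qquad\text{for all }i.$$

A *staggered run* consists of $s$ copies of $\Phi$, each started from $|0\rangle$ after an independent uniform delay in $\{0,\dots,D'-1\}$. It lasts fewer than $2D'$ rounds. We allow the run to stop early. We also allow copies to be switched off under the control of an extra register.

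**Lemma 2.** *Given integers valid for $s$, a staggered run of $s$ copies can be simulated with $O(\ell(sq'+D'k\Lambda))$ exchanges. The error in trace distance, averaged over the delays, is at most $\gamma=4D'\sqrt{k2^{-\Lambda}}$.*

*Proof.* The coordinator holds all the copies. In each round it does the following for each site $i$.

It copies the $i$-th flags of the running copies into a scratch register. Controlled on this register, it permutes their $i$-th ports so that those with raised flags come first. It sends the first $c_i$ ports (or all of them, if there are fewer) to site $i$. The site applies its map to each port and returns them, keeping nothing. The coordinator then undoes the permutation and erases the scratch register, which is possible because the flags have not changed.

The number of exchanges is $O(D'\ell\sum_ic_i)$, as claimed. The simulated round is unitary. It agrees with the true round unless there is an *overflow*, meaning that some site $i$ has more than $c_i$ raised flags.

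Consider measuring the flags in a fixed round of the true run, and condition on the value of the control register. Over the delays and the measurement, the copies raise flag $i$ independently, each with probability at most $p_i$. A sum $X$ of independent indicators satisfies
$$\Pr[X\ge c]\le2^{-c}\quad\text{whenever }c\ge6\,\mathrm E[X].\tag{1}$$
So an overflow has probability at most $k2^{-\Lambda}$.

For fixed delays, replacing one true round by its simulation changes the true state by a vector of norm at most twice the square root of the overflow probability. These errors add over the rounds. Averaging over the delays, and using the concavity of the square root, gives $\gamma$. ∎

Next we find valid integers. The values $c_i=7\Lambda$ are valid for $s=1$. Given integers valid for $s$, simulate a staggered run of $s$ copies until just before round $D'$, and measure all the flags. Let $X_i$ be the number raised for site $i$.

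In the true run, each copy is at this moment about to perform a uniformly random one of its rounds. Thus $X_i$ is binomial with parameters $s$ and $p_i$. Except with probability $2\cdot2^{-\Lambda}$,
$$X_i\le6sp_i+\Lambda\qquad\text{and}\qquad sp_i\le2X_i+8\Lambda.$$
The first inequality follows from (1). The second is trivial if $sp_i\le8\Lambda$, and otherwise follows from $\Pr[X_i<sp_i/2]\le e^{-sp_i/8}$. When both hold for all $i$, the integers $24X_i+97\Lambda$ are valid for $2s$.

After $\log W$ doublings we therefore have integers valid for $W$, except with probability $(\gamma+2k2^{-\Lambda})\log W$. We choose $\Lambda=O(\log(Dk/(\epsilon\delta)))$ so that this probability is at most $\delta/100$.

Finally, prepare a register in the uniform superposition of $|0\rangle,\dots,|W-1\rangle$. Simulate a staggered run of $W$ copies in which, when the register holds $j$, only the first $j$ copies are switched on. The result is within trace distance $W\eta+\gamma\le0.02$ of
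$$\frac1{\sqrt W}\sum_{j=0}^{W-1}e^{ij\phi}|j\rangle\otimes|0\rangle.$$
From this state, an inverse Fourier transform yields $\phi$ to within $2\pi/W\le\epsilon$ with probability at least $8/\pi^2$ [BHMT02]. Thus we obtain $\mu=1/2-\cos\phi$ to within $\epsilon$ with probability at least $3/4$. We repeat this last run $O(\log(1/\delta))$ times and output the median.

There are $O(\log(W/\delta))$ runs in all. As long as the integers are valid, each makes $O(\ell(Wq'+D'k\Lambda))$ exchanges. This proves the theorem. ∎

## 3 The second protocol

As in [Mon16], we estimate the probability used in the second algorithm of [BJK+02], namely that some element hashes to zero. For a given hash function this event is an OR over the sites, which we evaluate by quantum search. One search over all the sites has small load but large depth. Searching several groups of sites in parallel balances the two terms in Theorem 1.

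**Theorem 2.** *The one-shot problem has a protocol of cost $\tilde O(\sqrt k/\epsilon+k/\sqrt\epsilon)$.*

*Proof.* One bit from each site settles the case $F_0=0$. Otherwise, the algorithm of [AMS99] gives a power of two $R$ with $2F_0\le R\le50F_0$. A constant number of repetitions makes this hold with probability $0.99$. The cost is $O(k\log m)$, since for each hash function a site only reports a maximum over its own elements.

Let $r=1-(1-1/R)^{F_0}$. Lemma 1 of [BJK+02] states that, for such $R$, if $|\tilde r-r|\le\epsilon/150$, then $\ln(1-\tilde r)/\ln(1-1/R)$ is within $\epsilon F_0$ of $F_0$.

Let $h$ be a $t$-wise independent hash function from $[m]$ to $\{0,\dots,R-1\}$, and let $p$ be the probability that it maps some element of the streams to $0$. As in [BJK+02], $p$ and $r$ lie between the same two consecutive partial sums of the inclusion–exclusion series. Hence
$$|p-r|\le\binom{F_0}{t}R^{-t}\le2^{-t}\le\epsilon/450$$
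for a suitable $t=O(\log(1/\epsilon))$. The description of $h$ has $\ell=O(t\log m)$ bits. Let $g_i(h)$ indicate whether site $i$ holds an element that $h$ maps to $0$.

Put $b=\min\{k,\lceil1/\epsilon\rceil\}$, and split the sites into $\lceil k/b\rceil$ groups of size at most $b$. Our test prepares the uniform superposition over $h$. In all groups at once, it computes the OR of the bits $g_i(h)$ by quantum search [BBHT98], with measurements deferred and error at most $\epsilon/(450k)$ per group. Each search takes $O(\sqrt b\log(k/\epsilon))$ queries. The test accepts if some group reports a $1$, so $|\mu-p|\le\epsilon/450$.

To make a query, the circuit raises the flag of the addressed site and writes $h$ into its port. It performs a round, copies the answer out, performs another round, and clears the port. No other gate touches the ports. So in both the forward and the backward run, at most one flag per group is raised in any round. The test has depth $\tilde O(\sqrt b)$ and load $\tilde O(k/\sqrt b)$.

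By Theorem 1, with probability $0.99$ we obtain $\mu$ to within $\epsilon/450$ using
$$\tilde O\Big(\frac{k}{\epsilon\sqrt b}+k\sqrt b\Big)=\tilde O\Big(\frac{\sqrt k}{\epsilon}+\frac{k}{\sqrt\epsilon}\Big)$$
exchanges. We use this estimate as $\tilde r$, and abort if the bound on exchanges is exceeded. ∎

The same argument applies to other predicates. The *column* of $a\in[m]$ is the vector in $\{0,1\}^k$ that indicates which sites hold $a$. In the *$f$-counting* problem the coordinator must estimate, to within $\pm\epsilon m$ and with probability $2/3$, the number of $a\in[m]$ whose column satisfies $f$.

**Theorem 3.** *For every nonconstant $f:\{0,1\}^k\to\{0,1\}$, the $f$-counting problem has a one-shot protocol of cost $\tilde O(Q(f)(1/\epsilon+k))$.*

*Proof.* The test prepares the uniform superposition over $a\in[m]$. It then runs a query algorithm for $f$, amplified to error $\epsilon/2$, on the column of $a$. With queries implemented as above, its depth and load are $O(Q(f)\log(1/\epsilon))$. Apply Theorem 1 with accuracy $\epsilon/2$, and again abort if the bound is exceeded. ∎

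## 4 The third protocol

Rerunning Theorem 2 whenever $F_0$ grows by a factor of $1+\epsilon$ would multiply its cost by about $1/\epsilon$. Instead, we estimate increments of $F_0$ over dyadic intervals, as in the difference estimators of Woodruff and Zhou [WZ21]. The endpoints of the intervals come from the first algorithm of [BJK+02], run with a sample of size only $\tilde O(1/\epsilon)$.

The remaining difficulty is to decide whether an element that is new to one site is new to all of them. When an element reaches its $d$-th site, for $d\ge2$, random probing finds an earlier owner after about $k/d$ attempts. Over the whole history of the element these costs add up to only $O(k\log k)$. Theorem 1 lets us use this fact, because it charges for the expected number of probes.

**Theorem 4.** *The monitoring problem has a protocol of cost $\tilde O(k/\epsilon)$.*

*Proof.* We first define the checkpoints. Let $b_1,b_2,\dots$ be the distinct elements in order of first arrival, extended arbitrarily to an ordering of $[m]$. Let $\sigma$ be a random permutation of $[m]$, and put $t=\lceil8\ln(100m)/\epsilon\rceil$. Call $u$ a *record* if $\sigma(b_u)$ is among the $t$ smallest of $\sigma(b_1),\dots,\sigma(b_u)$. These events are independent, with probabilities $\min\{1,t/u\}$. With probability at least $0.98$, both of the following hold.

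1. There are at most $J=\lceil100t(1+\ln m)\rceil$ records.
2. Every interval $(u,u+\lceil\epsilon u/4\rceil]$ that has $u\ge1$ and lies in $[m]$ contains a record.

The first follows from Markov's inequality. For the second, each interval fails with probability at most $e^{-t\epsilon/8}\le1/(100m)$.

By Hoeffding's inequality and a union bound over the $m!$ orderings, there is a fixed list of $O(m\log m)$ permutations such that, for every ordering, at least a $0.97$ fraction of the list has both properties. The coordinator draws $\sigma$ from this list and broadcasts its index. From now on we assume both properties.

All parties keep the $t$ elements of smallest $\sigma$-value seen so far. A site wakes the coordinator exactly when an arrival changes this set, that is, at a record. The coordinator then broadcasts the change. We call these moments *checkpoints*. Together they cost $\tilde O(kJ)=\tilde O(k/\epsilon)$.

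Let $F(j)$ be the value of $F_0$ at checkpoint $j$, with $F(0)=0$ and $F(1)=1$. For $j\ge1$ we have $F(j+1)\le2F(j)$. Also, $F_0\le(1+\epsilon/4)F(j)$ until checkpoint $j+1$.

Now fix checkpoints $j'<j$. Let $A_i$ be the set held by site $i$ at checkpoint $j'$. Let $N_i$ be the set of further elements it holds at checkpoint $j$. Consider a pair $(i,a)$ with $a\in N_i$. We say that site $i'$ *precedes* this pair if $a\in A_{i'}$, or if $a\in N_{i'}$ and $i'<i$. Let $d(i,a)$ be one plus the number of sites that precede it. Then $F(j)-F(j')$ is exactly the number of pairs with $d(i,a)=1$.

**Lemma 3.** *Let $\alpha\ge1/\mathrm{poly}(km/\epsilon)$. With probability at least $1-1/(100J)$, the coordinator can estimate $F(j)-F(j')$ to within $\pm\alpha$ using*
$$\tilde O\Big(k+\frac1\alpha\sum_i\sum_{a\in N_i}\frac{k}{d(i,a)}\Big)$$
*exchanges.*

*Proof.* The sites report the sizes $|N_i|$. Let $\nu$ be their sum, which we may assume is positive. Consider the following classical procedure.

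Choose a uniformly random pair $(i,a)$, by choosing a site and an index into its set and probing that site for $a$. For $h=0,1,\dots,\lceil\log k\rceil$, if no preceding site has yet been found, ask a uniformly random set of $\min\{2^h,k\}$ sites whether they precede $(i,a)$. Accept if no preceding site is ever found.

The last step asks every site, so the acceptance probability is exactly $(F(j)-F(j'))/\nu$. A pair with $d=1$ takes $O(k)$ probes. For a pair with $d\ge2$, the expected number of probes is at most
$$2+\sum_{h\ge1}2^he^{-(d-1)2^{h-1}/k}=O(k/d).$$

Turn this procedure into a test by preparing its random choices in superposition and running the rest reversibly, keeping the history. After the preparation, all gates permute basis states, and $I-2\Pi$ is diagonal. The backward run therefore raises the same flags as the forward run. The test has $\ell=O(\log(km))$, depth $O(\log k)$, and load
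$$q=O\Big(\frac1\nu\sum_i\sum_{a\in N_i}\frac k{d(i,a)}\Big)=O(k).$$
Apply Theorem 1 with accuracy $\min\{1/2,\alpha/\nu\}$, and multiply the estimate by $\nu$. ∎

Let $L=\lceil\log(J+1)\rceil$. The *level* of $j$ is the largest $h$ such that $2^h$ divides $j$, and we write $j^-=j-2^h$. Starting from $\tilde F(0)=0$, at checkpoint $j$ the coordinator sets
$$R_j=\max\{1,\tilde F(j-1)/2\},\qquad\alpha_j=\epsilon R_j/(2L).$$
It estimates $F(j)-F(j^-)$ to within $\alpha_j$ by Lemma 3, and adds the result to $\tilde F(j^-)$ to obtain $\tilde F(j)$. It outputs $\tilde F(j)$ until the next checkpoint. With probability at least $0.99$, all these applications of Lemma 3 succeed.

We show by induction that $F(j)/8\le R_j\le F(j)$ and $|\tilde F(j)-F(j)|\le\epsilon F(j)/2$. The first claim is clear for $j=1$. For larger $j$ it follows from the second claim for $j-1$, together with $F(j-1)\le F(j)\le2F(j-1)$. For the second claim, $\tilde F(j)$ is a sum of at most $L$ estimated increments, each with error at most $\epsilon F(j)/(2L)$. The output is therefore within $3\epsilon F_0/4$ of $F_0$ at all times.

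It remains to add up the costs. Fix a level and an element $b_u$. If $b_u$ occurs in a pair of the interval $(j^-,j]$, then $F(j)\ge u$, so $1/\alpha_j\le16L/(\epsilon u)$. If its number of owners grows from $o$ to $o'$ during this interval, then its pairs have $d$-values $o+1,\dots,o'$. The intervals of one level are disjoint, so each $d\in[k]$ occurs at most once for this element and level. The total cost is thus
$$\tilde O\Big(kJ+L\sum_{u=1}^m\frac{16L}{\epsilon u}\sum_{d=1}^k\frac kd\Big)=\tilde O(k/\epsilon).$$
The coordinator tells the sites to stop if this bound is exceeded. ∎

## 5 The lower bounds

For the one-shot problems we bound the communication of each site separately under one common distribution, following the symmetrization method of Phillips, Verbin, and Zhang [PVZ12]. We use two known facts.

**(A)** (Razborov [Raz03]; see [KSW07] for this form.) Consider a two-party protocol with $C$ qubits of communication and any prior entanglement, on sets $x,y\subseteq[8w]$ of size $2w$. Let $P(j)$ be its average acceptance probability over the pairs with $|x\cap y|=j$. For every $d\le2w$, some polynomial of degree at most $d$ is within $2^{O(C)-d/4}$ of $P$ on $\{0,\dots,w\}$.

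**(B)** ([Pat92, NW99].) Suppose a real polynomial is bounded by $2$ in absolute value on $\{0,\dots,w\}$, and its values at $s$ and $s+1$ differ by at least $1/10$, where $0\le s<w$. Then its degree is $\Omega(\sqrt{(s+1)(w-s)})$.

Let $\mathcal D$ be a distribution on inputs. Suppose Alice holds $x$ and Bob holds $y$, as in (A). Using shared and private coins but no communication, Alice produces an input for site $i$, and Bob produces inputs for all other sites. We call this a *$(w,s)$-embedding at site $i$* if the following hold.

1. Whenever $|x\cap y|=s$, the resulting input has distribution $\mathcal D$.
2. Whenever $|x\cap y|\in\{s,s+1\}$, Bob can determine $|x\cap y|$ from any correct output.

**Lemma 4.** *Suppose there is a $(w,s)$-embedding at site $i$, where $0\le s\le w/2$ and $w$ exceeds a suitable constant. Then, in any correct protocol, the expected number of exchanges with site $i$ under $\mathcal D$ is $\Omega(\sqrt{w(s+1)})$.*

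*Proof.* Let $c$ be this expectation. Alice simulates site $i$, and Bob simulates everyone else. If more than $\lceil10c\rceil$ exchanges with site $i$ are needed, Bob stops and accepts. Otherwise he accepts when the output indicates $s+1$.

This protocol uses $O(c+1)$ qubits. By Markov's inequality, $P(s)\le1/3+1/10$. Stopping only adds acceptances, so $P(s+1)\ge2/3$. Either $c=\Omega(w)$, and we are done, or (A) gives a polynomial of degree $O(c+1)$ within $1/20$ of $P$. Now apply (B). ∎

**Theorem 5.** *Every protocol for the one-shot problem has cost $\Omega(\sqrt k/\epsilon+k/\sqrt\epsilon)$.*

*Proof.* Let $w=\lfloor1/(15\epsilon)\rfloor$ and $s=\lfloor w/(2k)\rfloor$. Take $8w+(k-2)s\le m$ elements. Partition them at random into a set $H$ of size $6w$, sets $P_1,\dots,P_{k-1}$ of size $s$, and $2w-s$ unused elements. Site $k$ receives $H$. Each site $i<k$ receives $P_i$ and an independent uniformly random subset of $H$ of size $2w-s$. This defines $\mathcal D$.

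To embed at a site $i<k$, the players publicly choose the sets $P_{i'}$ for $i'\ne i$, and a random bijection from $[8w]$ to the remaining elements. Alice gives site $i$ the image of $x$. Bob takes $H$ to be the image of the complement of $y$, and generates the other inputs as above.

If $|x\cap y|=s$, the input has distribution $\mathcal D$. In general,
$$F_0=6w+(k-2)s+|x\cap y|.$$
In the two cases of interest this is at most $7w$. Hence $\epsilon F_0<1/2$, and a correct output determines $|x\cap y|$.

Summing Lemma 4 over $i<k$ gives cost $\Omega(k\sqrt{w(s+1)})$. The theorem follows because $s+1\ge\max\{1,w/(2k)\}$. ∎

The same construction with only two nonempty sites and $s=\lfloor w/2\rfloor$ shows that each site needs $\Omega(1/\epsilon)$ exchanges on *some* input. A protocol that fixes each site's share in advance therefore costs $\Omega(k/\epsilon)$, as in [LS22]. So it is essential that the bundle sizes in Section 2 depend on the input.

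We turn to general predicates. The *sensitivity graph* of $f$ joins two points of $\{0,1\}^k$ if they differ in one bit and have different values of $f$. Its largest eigenvalue $\lambda(f)$ is the spectral sensitivity of $f$ [ABK+21].

**Theorem 6.** *If $\lambda(f)\ge10$, every protocol for $f$-counting has cost $\Omega(\lambda(f)/(\epsilon\log k))-O(k)$. In particular, suppose $k$ exceeds a suitable constant and $\epsilon\le1/k$. Then the optimal cost is $\tilde\Theta(Q(f)/\epsilon)$ for every nonconstant symmetric $f$, and for every read-once formula over AND, OR, and NOT that uses all $k$ variables.*

*Proof.* We use $n=\lfloor1/(5\epsilon)\rfloor$ columns, each repeated $\lfloor m/n\rfloor>2\epsilon m$ times, and set the remaining columns to zero. A correct output then determines exactly how many of the $n$ columns satisfy $f$.

Let $v$ be a nonnegative unit eigenvector for $\lambda(f)$. Under $\mathcal D$ the $n$ columns are independent. With probability $1/2$ a column is of the *first kind*, and equals $z$ with probability $v(z)^2$. Otherwise it is of the *second kind*, and is uniform.

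Write $\lambda(f)=\sum_i\lambda_i$, where $\lambda_i$ is the sum of $2v(z)v(z')$ over the edges $\{z,z'\}$ in direction $i$. These edges form a matching, so $\lambda_i\le1$. Let $\partial_if\in\{-1,0,1\}$ be the change in $f$ when bit $i$ goes from $0$ to $1$; it depends only on the other bits. Under the uniform distribution, Parseval's identity gives $\sum_i\mathrm E[\partial_if]^2\le1$. Hence, for all but at most three sites, $\partial_if$ takes each nonzero value with probability at most $3/4$. Fix such a site $i$ with $\lambda_i>2/k$.

Write each edge in direction $i$ as $(z,z')$ with $v(z')\le v(z)$. Discard the edges with $v(z')\le v(z)/k$, which contribute at most $2/k$ to $\lambda_i$. Classify the others by three parameters: the value $\sigma=\pm1$ of $\partial_if$, the bit $\beta=z'_i$, and the power of two $\rho\le1$ with $\rho\le v(z')^2/v(z)^2<2\rho$. There are $O(\log k)$ classes. So for some class, the sum $M$ of $v(z)^2$ over its edges satisfies
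$$M\sqrt\rho=\Omega\big((\lambda_i-2/k)/\log k\big).\tag{2}$$
Fix this class, and a value $\sigma'\ne\sigma$ that $\partial_if$ takes with probability at least $1/8$ under the uniform distribution.

We now label the columns. For each edge $(z,z')$ in the class, a column of the first kind equal to $z$ is *special*, and one equal to $z'$ is special with probability $\rho v(z)^2/v(z')^2$. A column of the second kind is a *cover* column if $\partial_if=\sigma'$ on it. A column is *marked* if its $i$-th bit is $\beta$. Conditioned on being special, or on being a cover column, the other $k-1$ bits are independent of the mark.

Put $w=\lfloor nM/400\rfloor$ and $s=\lfloor\rho w/2\rfloor$, and suppose that $w$ exceeds a large constant. We need the following numbers of columns.

| Type | Probability | Number needed |
|---|---|---|
| special, marked | $\rho M/2$ | $s$ |
| special, unmarked | $M/2$ | $2w-s$ |
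| cover, marked | $\ge1/32$ | $2w-s$ |
| cover, unmarked | $\ge1/32$ | $4w+s$ |

Whenever the number needed is positive, the expected number is at least twice as large and at least $400$. By Chebyshev's inequality, the event $\mathcal E$ that there are enough columns of every type has probability at least $1/2$.

We give an embedding for $\mathcal D$ conditioned on $\mathcal E$. The players publicly draw a labelled input from this distribution, and choose at random the needed number of columns of each type. They erase these $8w$ columns and identify their positions with $[8w]$ by a random bijection. Alice sets bit $i$ so that exactly the positions in $x$ are marked. Bob draws the other bits as for special columns at positions in $y$, and as for cover columns elsewhere.

If $|x\cap y|=s$, the four types occur in the original numbers and in uniformly random order. Since the columns are exchangeable, the distribution is unchanged. In general, the number of satisfying columns is a quantity known to Bob plus
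$$(2\beta-1)\big(\sigma|x\cap y|+\sigma'(2w-|x\cap y|)\big),$$
which determines $|x\cap y|$ because $\sigma\ne\sigma'$.

By Lemma 4, the expected number of exchanges with site $i$ under $\mathcal D$ is $\Omega(nM\sqrt\rho)-O(1)$. The subtracted constant covers the case of small $w$. We sum over sites using (2). The quantities $\lambda_i-2/k$ for these sites add up to at least $\lambda(f)-5$, which proves the first statement.

A read-once formula on $k$ variables has $\lambda(f)\ge\sqrt k$ [ABK+21] and $Q(f)=O(\sqrt k)$ [Rei11]. For a symmetric $f$, choose $t$ to maximize $t(k-t+1)$ subject to $f$ changing between weights $t-1$ and $t$. The edges between these weights form a biregular graph, so $\lambda(f)\ge\sqrt{t(k-t+1)}\ge\sqrt k$. Also $Q(f)=O(\sqrt{t(k-t+1)})$ [BBC+01]. In both cases the term $O(k)$ is negligible for large $k$ and $\epsilon\le1/k$, and Theorem 3 gives the matching upper bound. ∎

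Our last bound rests on the observation that a silent site cannot know what the others have just received.

**Theorem 7.** *Every protocol for the monitoring problem has cost $\Omega(k/\epsilon)$. This holds even if the protocol is only required to be correct at each fixed time with probability $2/3$.*

*Proof.* The input has $w=\lfloor1/(5\epsilon)\rfloor$ phases. Phase $j$ has two fresh elements, $(j,0)$ and $(j,1)$. A uniform bit $b$ is drawn, and sites $1,\dots,k$ receive $(j,b)$ in turn. We show that each site $i\ge2$ takes part in an exchange during each phase with probability at least $1/18$. Summing over sites and phases then proves the theorem.

Fix $i$, $j$, and the bits of the earlier phases. In *run* $(b,b')$, sites $1,\dots,i-1$ receive $(j,b)$, and then site $i$ receives $(j,b')$. We examine the output after this arrival has been processed. The true count is $j$ if $b=b'$ and $j+1$ otherwise. No output is correct for both, since $\epsilon(2j+1)<1$. So the outputs of runs $(0,0)$ and $(0,1)$ have total variation distance at least $1/3$.

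Consider a modified execution in which site $i$ is disconnected at the start of phase $j$, and the coordinator halts if it tries to contact that site. The two sides now perform only local operations on whatever state they share. Hence the distribution of the output depends only on $b$, and so does the probability $\kappa_b$ that the coordinator tries to contact site $i$. Likewise, the probability $\tau_{b'}$ that site $i$ tries to wake the coordinator depends only on $b'$.

The real and modified executions agree unless one of these attempts occurs. So in run $(b,b')$ their outputs have distance at most $\kappa_b+\tau_{b'}$. Comparing runs $(0,0)$ and $(0,1)$ gives
$$2\kappa_0+\tau_0+\tau_1\ge1/3.$$
Let $e_b$ be the probability that site $i$ takes part in an exchange during phase $j$ of the real run $(b,b)$. Then $e_b\ge\max\{\kappa_b,\tau_b\}$. Thus $3e_0+e_1\ge1/3$, and $(e_0+e_1)/2\ge1/18$. ∎
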